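\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PiMR}{\Pi_{\rm MR}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\title{Sharp Rates and Exact Feasibility for Ultimately Stationary Solutions of Constrained Risk-Sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a finite, discounted, constrained risk-sensitive Markov decision process can be solved by a Markov policy that is stationary from epoch $T$ onwards. Kumar, Bhat, Kavitha and Hemachandra obtained such policies by truncation. Their theorems give no rate, and guarantee feasibility only under a local minimum hypothesis. We give an approximation with error $O(r_T)$, where $r_T=\beta^T\sum_{t=0}^T\beta^t\rho^{T-t}$, $\beta$ is the discount factor, and $\rho\in[0,1]$ is the ergodicity coefficient of the transition law. Only feasibility is assumed, and all constraints except the infinite-horizon risk-sensitive ones are met exactly. The order $r_T$ is optimal for every $\beta$ and $\rho$. We also characterize the combinations of constraint types for which exactly feasible, near-optimal, ultimately stationary policies always exist. For these combinations the rate $r_T$ is attained without any constraint qualification. For all others it is attained for almost every choice of constraint bounds, while even strict feasibility does not ensure convergence at the remaining bounds.
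\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), a controller observes a state, selects an action and pays a cost, after which the state makes a random transition. A Markov policy assigns a decision rule to every epoch. It is \textbf{ultimately stationary} (US) if the rule eventually stops changing, so that the policy can be stored as a finite table. A risk-sensitive (RS) MDP evaluates a policy by the expected exponential of its total discounted cost, which reflects the variability of that cost as well as its mean.

The role of US policies in unconstrained RS problems is well understood. Optimal US policies go back to Jaquette \cite{Jaq}, and a new proof of their existence is given in \cite{BPS}. Reference \cite{KBKH19} approximates them by cutting off the tail of the cost or by treating it as risk neutral. Hau et al.\ \cite{Hau} showed through Hoeffding's lemma that a risk-neutral tail starting at epoch $T$ loses only $O(\beta^{2T})$, where $\beta$ is the discount factor. Further approximation methods with stopping rules appear in \cite{Zhang}.

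Risk-neutral constrained MDPs are treated by occupation measures \cite{Alt}. Feinberg and Shwartz proved that they have optimal US policies \cite{FS96}, even if the criteria involve several discount factors \cite{FS95}.

Less is known about constrained risk-sensitive MDPs (CRSMDPs). The works \cite{KKH,SK,GM} concern finite horizons. The closest work, and to our knowledge the strongest on US solutions of infinite-horizon CRSMDPs, is that of Kumar, Bhat, Kavitha and Hemachandra \cite{KBKH}. They prove that a feasible problem has an optimal Markov policy, and approximate it by truncating all costs at $T$ and moving the constraint bounds by order $\beta^T$. Relaxing the bounds gives asymptotic feasibility and optimality \cite[Thm.~3.4]{KBKH}. Tightening them gives exact feasibility and asymptotic optimality, provided that $0$ is not a local minimum value of the largest constraint violation \cite[Thm.~3.2]{KBKH}. Neither theorem states a rate.

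We improve these theorems in three ways.
\begin{enumerate}
\item We give an explicit error bound for every feasible problem. It has order $\beta^{2T}$ if the dynamics mix faster than they are discounted, which halves the required horizon. It never exceeds order $\beta^T$. Standard discounted constraints are met exactly.
\item We find exactly which combinations of constraint types allow the local minimum hypothesis to be dropped. For the other combinations we obtain exact feasibility, at the full rate, for almost all constraint bounds.
\item We prove that no construction of US policies has a better worst-case rate. In particular, the unconstrained rate $\beta^{2T}$ can be lost when a single standard discounted constraint is added.
\end{enumerate}
The risk-neutral tail is an idea of \cite{KBKH19,Hau}. With constraints it meets a new obstacle: each RS criterion weights the past differently, and so sees its own distribution of the state at epoch $T$. One stationary tail has to serve all of these distributions, and the distance between them governs the rate.

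Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} derives them from auxiliary results and examples, which are proved in the appendices. Section~\ref{sec:solve} writes the approximating problems in finitely many variables.

\section{Model Framework}\label{sec:model}

We use the model of \cite{KBKH}. The state set $\mathcal S$ and action set $\mathcal A$ are finite, the transition probabilities are $p(s'|s,a)$, and the initial state is $x$. Fix $\beta\in(0,1)$ and a risk factor $\gamma\neq0$. A Markovian randomized policy $\pi=\{d_t\}_{t\ge0}\in\PiMR$ draws the action $A_t$ from $d_t(\cdot|X_t)$, where $X_t$ is the current state. Let $\Pi_T$ be the set of policies with $d_t=d_T$ for all $t\ge T$. The transition matrix of a rule $d$ is $P_d$.

\begin{defn}\textbf{[Cost functions:]}
For $c:\mathcal S\times\mathcal A\to\mathbb R$, put $Y_T(c)=\sum_{t<T}\beta^tc(X_t,A_t)$ and $Y(c)=\lim_TY_T(c)$. The standard discounted and RS costs are
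\[
v^\pi_c=\E^\pi Y(c),\quad v^\pi_{c,T}=\E^\pi Y_T(c),\quad
J^\pi_c=\E^\pi e^{\gamma Y(c)},\quad J^\pi_{c,T}=\E^\pi e^{\gamma Y_T(c)}.
\]
We also write $L^\pi_c=\log J^\pi_c$.
\end{defn}

All immediate costs are bounded in absolute value by a constant $C>0$. Put $K=C/(1-\beta)$ and $\kappa=|\gamma|K$. Since $|L^\pi_c|\le\kappa$, errors in $L$ and in $J$ agree up to a factor $e^\kappa$. We use one fact from \cite[Thms.~4.1, 4.4, 4.8]{KBKH}: $\PiMR$ is compact and metrizable in the product topology, and the costs above are continuous on it.

For a signed measure of total mass zero, $\|\cdot\|$ denotes its largest value on a set. On a finite space this is half the $\ell^1$ norm.

\begin{defn}\textbf{[Ergodicity coefficients:]}
For $k\ge1$, let
\[
\tau_k=\sup\big\|\big(p(\cdot|s,a)-p(\cdot|s',a')\big)P_{d_1}\cdots P_{d_{k-1}}\big\|,
\]
where the supremum is over all pairs $(s,a)$, $(s',a')$ and all rules $d_1,\dots,d_{k-1}$.
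\end{defn}

These are Dobrushin coefficients, and they satisfy $\tau_k\le1$ and $\tau_{k+l}\le\tau_k\tau_l$. Our bounds are expressed through
\begin{equation}\label{eq:eps}
\epsilon_T=\kappa^2\beta^T\Big(\frac{\beta^T}{2}+(1-\beta)\sum_{t=0}^{T-1}\beta^t\tau_{T-t}\Big),
\qquad r_T(\rho)=\beta^T\sum_{t=0}^{T}\beta^t\rho^{T-t},
\end{equation}
with $0^0=1$. Every MDP has $\epsilon_T\le\kappa^2\beta^T$. If $\tau_k<1$ for some $k$, then $\epsilon_T/\beta^T$ decays geometrically. If $\tau_1\le\rho$, then $\epsilon_T\le\kappa^2r_T(\rho)$, and as $T\to\infty$,
\[
r_T(\rho)\asymp\begin{cases}\beta^{2T},&\rho<\beta,\\ T\beta^{2T},&\rho=\beta,\\ (\beta\rho)^T,&\rho>\beta.\end{cases}
\]

\subsection{Problem Statement}

Problem $(P)$ is to minimize $J^\pi_R$ over $\pi\in\PiMR$ subject to
\begin{align}
v^\pi_{C_i}&\le b_i &&(1\le i\le M),\label{eq:lin}\\
J^\pi_{\hat C_j}&\le\hat b_j &&(1\le j\le\hat M),\label{eq:rs}\\
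v^\pi_{\bar C_k,\bar T_k}\le\bar b_k,\qquad J^\pi_{\check C_l,\check T_l}&\le\check b_l &&(1\le k\le\bar M,\ 1\le l\le\check M),\label{eq:fin}
\end{align}
where $\hat b_j>0$. Its value is $J^*$. Let $T_0$ be the largest horizon in \eqref{eq:fin}, with $T_0=0$ if there are no such constraints.

For $u\in\mathbb R$, let $\F(u)$ be the feasible set when every $\hat b_j$ is replaced by $e^u\hat b_j$. Put
\[
W(u)=\min\{L^\pi_R:\pi\in\F(u)\},\qquad \min\varnothing=+\infty .
\]
Thus $W$ is non-increasing and $W(0)=\log J^*$.

We approximate an RS cost by keeping its first $T$ stages and replacing its tail by the mean:
\[
\tilde L^\pi_{c,T}=\log J^\pi_{c,T}+\gamma\,(v^\pi_c-v^\pi_{c,T}).
\]
The outer problem $(Q_T^+)$ and the inner problem $(Q_T^-)$ are
\[
(Q_T^\pm):\quad\min_{\eta\in\Pi_T}\tilde L^\eta_{R,T}\quad
\text{subject to \eqref{eq:lin}, \eqref{eq:fin} and }\ \tilde L^\eta_{\hat C_j,T}\le\log\hat b_j\pm\epsilon_T\ \text{ for all }j.
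\]
The stationary tail is a decision variable here, and the constraints \eqref{eq:lin} are kept in their original form.

\section{Main results}\label{sec:main}

The first result holds for every feasible problem.

\begin{thm}\label{thm:outer}\textbf{[Approximation with an explicit rate:]}
Suppose $(P)$ is feasible and $T\ge T_0$. Then $(Q_T^+)$ has a solution. Every solution $\eta$ satisfies \eqref{eq:lin} and \eqref{eq:fin} exactly, and
\[
J^\eta_R\le e^{2\epsilon_T}J^*,\qquad J^\eta_{\hat C_j}\le e^{2\epsilon_T}\hat b_j\quad(1\le j\le\hat M).
\]
Moreover, $J^\eta_R\to J^*$ as $T\to\infty$, uniformly over these solutions.
\end{thm}

The second result concerns exact feasibility. We say that $(Q_T^+)$ or $(Q_T^-)$ has \emph{error at most $\epsilon$} if it has a solution and all its solutions $\eta$ satisfy $|L^\eta_R-W(0)|\le\epsilon$. As in \cite{KBKH}, let $h(\pi)$ be the maximum, over the constraints \eqref{eq:lin}--\eqref{eq:fin}, of the left side minus the right side.

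\begin{thm}\label{thm:inner}\textbf{[Approximation with exact feasibility:]}
Every solution of $(Q_T^-)$ is feasible for $(P)$. If $(P)$ is feasible, the following statements hold.
\begin{enumerate}[(i)]
\item If $\hat M=0$, then $(Q_T^-)$ has error at most $2\epsilon_T$ for every $T\ge T_0$.
\item If $\hat M=1$ and $M=0$, then $(P)$ has an optimal US policy, or there is a constant $B$ such that $(Q_T^-)$ has error at most $B\epsilon_T$ for all large $T$.
\item Let $\hat M\ge1$, and fix all data except $\hat b=(\hat b_j)$. For Lebesgue-almost every $\hat b$ that makes $(P)$ feasible, there is a constant $B$ such that both $(Q_T^-)$ and $(Q_T^+)$ have error at most $B\epsilon_T$ for all large $T$.

More precisely, fix $\delta>0$ and a ray of bounds $\{e^u\hat b:u\in\mathbb R\}$. Outside a set of $u$ of measure at most $\delta$, every feasible problem on the ray admits $B=2+48\kappa/\delta$ for all $T\ge T_0$ with $\epsilon_T\le\delta/4$.
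\item If $0$ is not a local minimum value of $h$, then for every $\epsilon>0$ the problem $(Q_T^-)$ has error at most $\epsilon$ for all large $T$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:outer} and part (iv) show that the new problems have all the guarantees that \cite[Thms.~3.2, 3.4]{KBKH} give for truncation. Parts (i) and (ii) need no constraint qualification, and allow any number of finite-horizon constraints. For instance, part (i) covers the counterexample in \cite[App.~D]{KBKH}, for which every tightened truncation is infeasible. The next result shows that the list formed by (i) and (ii) is complete.

\begin{thm}\label{thm:class}\textbf{[Classification of constraint types:]}
Fix $\beta$, $\gamma$, $M$ and $\hat M$. The following are equivalent.
\begin{enumerate}[(a)]
\item Every feasible problem $(P)$ with these parameters has a feasible $\epsilon$-optimal US policy for every $\epsilon>0$.
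\item Either $\hat M=0$, or $\hat M=1$ and $M=0$.
\end{enumerate}
If (b) fails, there is a strictly feasible problem with two states and two actions in which every feasible US policy $\eta$ has $J^\eta_R>\frac54J^*$.
\end{thm}

The last result shows that the rate is optimal, even if small violations are tolerated. For a feasible problem whose constraints are all of type \eqref{eq:lin}, put
\[
D(\eta)=\max\Big\{L^\eta_R-W(0),\ \max_i\,(v^\eta_{C_i}-b_i)\Big\}\ge0 .
\]

\begin{thm}\label{thm:sharp}\textbf{[Optimality of the rate:]}
Let $\beta\in(0,1)$, $\gamma\ne0$ and $\rho\in[0,1]$. If $\rho\neq\beta$, there are $\alpha>0$ and a strictly feasible problem, with $\tau_1\le\rho$ and only constraints of type \eqref{eq:lin}, such that
\begin{equation}\label{eq:sharp}
\alpha\,r_T(\rho)\le\min_{\eta\in\Pi_T}D(\eta)\le2\kappa^2r_T(\rho)\qquad\text{for all large }T.
\end{equation}
If $\rho=\beta$, then \eqref{eq:sharp} holds for a fixed MDP with $\tau_1=\beta$, fixed costs and one constraint of type \eqref{eq:lin}, whose feasible bound $b_1$ depends on $T$.
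\end{thm}

In particular, a CRSMDP need not have any optimal US policy, in contrast with the settings of \cite{Jaq,BPS,FS96,FS95}.

\begin{rem}\upshape
The gain over truncation cannot be obtained by analysing truncation more carefully. The example in Appendix~\ref{ex:fast} satisfies the hypothesis of \cite[Thm.~3.2]{KBKH}. There, every solution of the tightened truncation loses at least $\beta^T$, whatever tail is appended, while $(Q_T^-)$ loses at most $\kappa^2\beta^{2T}$.
\end{rem}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof Outline of Theorem \ref{thm:outer}}\label{ss:one}

There are two steps. The tail of any policy can be made stationary without changing a quantity that appears in $(Q_T^\pm)$, and $\tilde L$ is uniformly close to $L$. Both statements are proved in Appendix~\ref{app:one}.

\begin{lem}\label{lem:tail}\textbf{[Stationary tail:]}
For every $\pi\in\PiMR$ and $T\ge0$, there is $\eta\in\Pi_T$ that has the same first $T$ rules as $\pi$ and satisfies $v^\eta_c=v^\pi_c$ and $\tilde L^\eta_{c,T}=\tilde L^\pi_{c,T}$ for all $c$.
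\end{lem}

\begin{prop}\label{prop:err}\textbf{[Error of the mean tail:]}
If $|c|\le C$, then $|L^\pi_c-\tilde L^\pi_{c,T}|\le\epsilon_T$ for all $\pi\in\PiMR$ and $T\ge0$.
\end{prop}

\subsubsection{Proof of Theorem \ref{thm:outer}}

Apply Lemma~\ref{lem:tail} to an optimal policy of $(P)$. The resulting policy satisfies \eqref{eq:lin}, and it satisfies \eqref{eq:fin} because $T\ge T_0$. By Proposition~\ref{prop:err}, it is feasible for $(Q_T^+)$, with objective at most $W(0)+\epsilon_T$. The set $\Pi_T$ is closed, so $(Q_T^+)$ has a solution. A second use of the proposition shows that every solution $\eta$ lies in $\F(2\epsilon_T)$ and satisfies
\begin{equation}\label{eq:plus}
W(2\epsilon_T)\le L^\eta_R\le W(0)+2\epsilon_T .
\end{equation}

If a sequence of bounds converges to $\hat b$, any limit point of the corresponding optimal policies is feasible for $\hat b$. By compactness and continuity, the value is therefore lower semicontinuous in $\hat b$. In particular, the non-increasing function $W$ is right-continuous, and the last assertion follows from \eqref{eq:plus}. \eop

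\subsection{Proof Outline of Theorem \ref{thm:inner}}\label{ss:two}

The error of $(Q_T^-)$ is controlled by the cost of tightening \eqref{eq:rs}. Monotonicity bounds this cost for almost all $\hat b$. To treat every $\hat b$ in part (ii), we distinguish two cases. If slack can be created in the constraint, the following lemma creates it at a proportional price. It uses the exponentially weighted state probabilities that also appear in \cite{KKH,SK}.

\begin{lem}\label{lem:mix}\textbf{[Interpolation of one RS cost:]}
Let $\pi,\sigma\in\PiMR$, $|c|\le C$ and $\theta\in[0,1]$. There is $\pi^\theta\in\PiMR$ that agrees with $\pi$ at every epoch at which $\sigma$ does, and satisfies
\[
J^{\pi^\theta}_c=(1-\theta)J^\pi_c+\theta J^\sigma_c,\qquad
|L^{\pi^\theta}_R-L^\pi_R|\le B_0\theta,\qquad B_0=\frac{2\kappa e^{4\kappa}}{1-\beta}.
\]
\end{lem}

If no slack can be created, the tail of the optimal policy already minimizes the constraint cost. The next lemma describes all such tails. It is a form of the ultimate stationarity theorem of \cite{Jaq,BPS}. Given nonempty sets $\B(s)\subseteq\mathcal A$, we say that a policy \emph{uses $\B$ from $T$} if $A_t\in\B(X_t)$ almost surely for all $t\ge T$.

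\begin{lem}\label{lem:turn}\textbf{[Optimal tails:]}
Given $c$ and $\B$, there are nonempty sets $\B'(s)\subseteq\B(s)$ and an epoch $T_1$ with the following property. Fix $T\ge T_1$ and rules $d_0,\dots,d_{T-1}$. Among the policies that begin with these rules and use $\B$ from $T$, the minimizers of $J_c$ are exactly those that use $\B'$ from $T$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:two}.

\subsubsection{Proof of Theorem \ref{thm:inner}}

By Proposition~\ref{prop:err}, every policy feasible for $(Q_T^-)$ lies in $\F(0)$. Let $T\ge T_0$, and suppose $W(-2\epsilon_T)<\infty$. Apply Lemma~\ref{lem:tail} to a policy attaining this value. The result is feasible for $(Q_T^-)$, with objective at most $W(-2\epsilon_T)+\epsilon_T$. Hence $(Q_T^-)$ has a solution, and every solution $\eta$ satisfies
\begin{equation}\label{eq:minus}
W(0)\le L^\eta_R\le W(-2\epsilon_T)+2\epsilon_T .
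\end{equation}

(i) If $\hat M=0$, then $W$ is constant, and \eqref{eq:minus} is the assertion.

(ii) Let $\pi^*$ solve $(P)$, and let $\Sigma$ be the set of policies that agree with $\pi^*$ before $T_0$. All of them satisfy \eqref{eq:fin}.

Suppose first that $J^\sigma_{\hat C_1}\le(1-\delta)\hat b_1$ for some $\sigma\in\Sigma$ and $\delta>0$. Lemma~\ref{lem:mix}, with $\pi=\pi^*$ and $c=\hat C_1$, gives $\pi^\theta\in\Sigma$ with
\[
J^{\pi^\theta}_{\hat C_1}\le(1-\theta\delta)\hat b_1\le e^{-\theta\delta}\hat b_1 .
\]
Thus $W(-u)\le W(0)+B_0u/\delta$ for $0\le u\le\delta$. By \eqref{eq:minus}, we may take $B=2+2B_0/\delta$.

Otherwise, $J^\sigma_{\hat C_1}\ge\hat b_1$ on $\Sigma$, so $\pi^*$ minimizes $J_{\hat C_1}$ on $\Sigma$. Apply Lemma~\ref{lem:turn} to $\hat C_1$ and the full action sets to get $\B'$. Apply it again to $R$ and $\B'$ to get $\B''$. Choose $T\ge T_0$ beyond both thresholds. By the first application, $\pi^*$ uses $\B'$ from $T$. Let $\eta$ follow $\pi^*$ before $T$, and a fixed selector of $\B''$ afterwards. The first application gives $J^\eta_{\hat C_1}=J^{\pi^*}_{\hat C_1}$, and the second gives $J^\eta_R\le J^{\pi^*}_R$. So $\eta$ is an optimal US policy.

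(iii) Fix a ray. The problem with bounds $e^u\hat b$ has the value function $W(u+\cdot)$. By compactness, $W$ is finite exactly on an interval $[u_0,\infty)$. On this interval it is right-continuous and takes values in $[-\kappa,\kappa]$. Hence $\chi((u,u'])=W(u)-W(u')$ defines a measure on $(u_0,\infty)$ of mass at most $2\kappa$.

The Hardy--Littlewood inequality \cite[Thm.~7.4]{Rud} states that, for a finite measure $\chi$ on $\mathbb R$, the set of $u$ with
\[
\sup_{\ell>0}\frac{\chi([u-\ell,u+\ell])}{2\ell}>\lambda
\]
has Lebesgue measure at most $3\chi(\mathbb R)/\lambda$. Discard this set for $\lambda=12\kappa/\delta$, and discard $[u_0,u_0+\delta/2)$ as well. The discarded measure is at most $\delta$. Every remaining $u\ge u_0$ satisfies
\begin{equation}\label{eq:lip}
W(u-\ell)-W(u+\ell)\le24\kappa\ell/\delta\qquad(0<\ell\le\delta/2).
\end{equation}
Taking $\ell=2\epsilon_T$ and using \eqref{eq:plus} and \eqref{eq:minus} proves the statement about rays.

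Now consider the set of bounds $\hat b$ for which $W(0)<\infty$ and
\[
\limsup_{k\to\infty}k\,\big(W(-1/k)-W(1/k)\big)=\infty .
\]
It is Borel, since the value is lower semicontinuous in $\hat b$. As $\delta$ in \eqref{eq:lip} is arbitrary, it meets each ray in a null set. Fubini's theorem in the coordinates $\log\hat b_j$ shows that it is null. For feasible bounds outside it, monotonicity gives $W(-\ell)-W(\ell)=O(\ell)$ as $\ell\downarrow0$, and \eqref{eq:plus} and \eqref{eq:minus} apply again.

(iv) An optimal policy $\pi^*$ has $h(\pi^*)\le0$. By hypothesis, it is a limit of policies with $h<0$. Each of these lies in $\F(-u)$ for some $u>0$. Continuity of $L_R$ gives $W(-u)\to W(0)$ as $u\downarrow0$, and \eqref{eq:minus} completes the proof. \eop

\subsection{Proofs of Theorems \ref{thm:class} and \ref{thm:sharp}}

In Theorem~\ref{thm:class}, (b) implies (a) by parts (i) and (ii) of Theorem~\ref{thm:inner}. If (b) fails, then $\hat M\ge2$, or both $\hat M\ge1$ and $M\ge1$. Appendix~\ref{ex:gap} gives the required problem for $(M,\hat M)=(0,2)$ and $(1,1)$. Larger values are reached by adding constraints with cost $0$ and bound $2$.

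In Theorem~\ref{thm:sharp}, the upper bound is Theorem~\ref{thm:inner}(i). The lower bound is proved in Appendices~\ref{ex:fast}, \ref{ex:slow} and \ref{ex:res} for $\rho<\beta$, $\rho>\beta$ and $\rho=\beta$, respectively. \eop

\section{Solution of the Approximating Problems}\label{sec:solve}

The problems $(Q_T^\pm)$ can be written without infinite sums. The variables are the rules $d_0,\dots,d_{T-1}$ and numbers $z(s,a)\ge0$. Let $\mu_0$ and $y^c_0$ be the unit mass at $x$, and define
\begin{equation}\label{eq:fwd}
\mu_{t+1}=\mu_tP_{d_t},\qquad
y^c_{t+1}(s')=\sum_{s,a}y^c_t(s)\,d_t(a|s)\,e^{\gamma\beta^tc(s,a)}p(s'|s,a).
\end{equation}
Then $\mu_t$ is the law of $X_t$, and $y^c_t(s)=\E[e^{\gamma Y_t(c)}1_{\{X_t=s\}}]$. These vectors determine all costs with horizon at most $T$. We require
\begin{equation}\label{eq:flow}
\sum_az(s',a)=\mu_T(s')+\beta\sum_{s,a}z(s,a)\,p(s'|s,a)\qquad(s'\in\mathcal S).
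\end{equation}
The proof of Lemma~\ref{lem:tail} shows that the solutions of \eqref{eq:flow} are exactly the occupation measures of stationary tails, and that a tail is recovered by normalizing $z(s,\cdot)$. The functions in $(Q_T^\pm)$ become
\[
v_c=v_{c,T}+\beta^T\sum_{s,a}c(s,a)z(s,a),\qquad
\tilde L_{c,T}=\log\sum_sy^c_T(s)+\gamma\beta^T\sum_{s,a}c(s,a)z(s,a).
\]

Compared with truncation, there are $|\mathcal S||\mathcal A|$ additional variables, and they enter linearly. The optimization over the first $T$ rules is nonconvex in general, as it is for truncation, and we make no claim about its complexity.

The proofs remain valid if $\epsilon_T$ is replaced throughout by an upper bound that tends to $0$. One such bound is $\kappa^2r_T(\tau_1)$, which is read directly from $p$. Accuracy $\epsilon$ in Theorem~\ref{thm:outer} is then reached with
\[
T=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\beta)+\log(1/\max\{\beta,\tau_1\})}\qquad(\epsilon\downarrow0).
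\]

\section{Conclusions}

Among CRSMDPs with $\tau_1\le\rho$, the worst-case error of the best policy that is stationary from epoch $T$ has order $r_T(\rho)$. This order is attained by optimizing a risk-neutral tail jointly with the first $T$ rules. Exact feasibility is available at the same rate for almost all constraint bounds. It is available for all feasible problems precisely when there is no infinite-horizon RS constraint, or when one such constraint is the only infinite-horizon constraint.

\appendix

\section{Proofs for Results from Subsection \ref{ss:one}}\label{app:one}

\textit{Proof of Lemma \ref{lem:tail}.}
This is the classical occupation measure argument \cite{Alt}, started at epoch $T$. The numbers
\[
z(s,a)=\sum_{t\ge0}\beta^t\,\Prb^\pi(X_{T+t}=s,A_{T+t}=a)
\]
satisfy \eqref{eq:flow}. Given any nonnegative solution $z$ of \eqref{eq:flow}, put $\bar z(s)=\sum_az(s,a)$, and choose a rule $f$ with $z(s,a)=\bar z(s)f(a|s)$. Then $\bar z=\mu_T+\beta\bar zP_f$, so $\bar z=\sum_t\beta^t\mu_TP_f^t$. Thus $\eta=(d_0,\dots,d_{T-1},f,f,\dots)$ has tail occupation measure $z$. It follows that $v_c-v_{c,T}=\beta^T\sum_{s,a}c(s,a)z(s,a)$ is the same for $\pi$ and $\eta$. The costs $v_{c,T}$ and $J_{c,T}$ depend only on the first $T$ rules. \eop

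Let $\mu$ be a probability measure, and let $g$ take values in an interval of length $w$. The \emph{tilt} $\mu^g$ is the probability measure with density proportional to $e^g$ with respect to $\mu$. We have
\begin{equation}\label{eq:tilt}
\|\mu^g-\mu\|\le\frac w4,\qquad 0\le\log\int e^g\,d\mu-\int g\,d\mu\le\frac{w^2}8 .
\end{equation}
Indeed, the derivative of $l\mapsto\mu^{lg}(E)$ is the covariance of $1_E$ and $g$ under $\mu^{lg}$. Its modulus is at most $\frac12\cdot\frac w2$, which gives the first bound. The other two are Jensen's inequality and Hoeffding's lemma.

\medskip
\noindent\textit{Proof of Proposition \ref{prop:err}.}
Let $\Prb_t$ be the tilt of $\Prb^\pi$ by $\gamma Y_t(c)$, with expectation $\E_t$, and let $\nu_t$ be the law of $X_t$ under $\Prb_t$. The variable $Y_t(c)$ depends only on epochs before $t$, and $\pi$ is Markov. Therefore the conditional law of $(X_k,A_k)_{k\ge t}$ given $X_t$ is the same under $\Prb_t$ and $\Prb^\pi$.

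We first compare $\nu_T$ with $\mu_T$. Put $\phi_t(s,a)=\nu_t(s)d_t(a|s)$, and let $\phi_t'$ be the tilt of $\phi_t$ by $\gamma\beta^tc$. Regarding $p$ as a stochastic matrix from $\mathcal S\times\mathcal A$ to $\mathcal S$, we have $\nu_{t+1}=\phi'_tp$ and $\nu_tP_{d_t}=\phi_tp$. Since $\nu_0=\mu_0$, telescoping gives
\[
\nu_T-\mu_T=\sum_{t=0}^{T-1}(\phi'_t-\phi_t)\,p\,P_{d_{t+1}}\cdots P_{d_{T-1}} .
\]
By \eqref{eq:tilt}, $\|\phi'_t-\phi_t\|\le|\gamma|C\beta^t/2=\kappa(1-\beta)\beta^t/2$. Any two rows of $pP_{d_{t+1}}\cdots P_{d_{T-1}}$ are within distance $\tau_{T-t}$, so this matrix contracts measures of mass zero by the factor $\tau_{T-t}$. Hence
\begin{equation}\label{eq:tv}
\|\nu_T-\mu_T\|\le\frac{\kappa(1-\beta)}2\sum_{t=0}^{T-1}\beta^t\tau_{T-t}.
\end{equation}

Next, put $G=\gamma(Y(c)-Y_T(c))$, so that $|G|\le\kappa\beta^T$. We have
\[
L^\pi_c-\tilde L^\pi_{c,T}=\big(\log\E_Te^G-\E_TG\big)+\big(\E_TG-\E^\pi G\big).
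\]
The first term lies in $[0,\kappa^2\beta^{2T}/2]$ by \eqref{eq:tilt}. The second is the integral of $s\mapsto\E^\pi[G|X_T=s]$ against $\nu_T-\mu_T$, so its modulus is at most $2\kappa\beta^T\|\nu_T-\mu_T\|$. With \eqref{eq:tv}, the two bounds add up to $\epsilon_T$. \eop

\section{Proofs for Results from Subsection \ref{ss:two}}\label{app:two}

\textit{Proof of Lemma \ref{lem:mix}.}
Write $\pi=\{d_t\}$ and $\sigma=\{f_t\}$. Let $y^\pi_t$ and $y^\sigma_t$ be the vectors $y^c_t$ of \eqref{eq:fwd} for these policies. Put $y_t=(1-\theta)y^\pi_t+\theta y^\sigma_t$ and $\lambda_t(s)=\theta y^\sigma_t(s)/y_t(s)$, with $0/0=0$. Define $\pi^\theta$ by
\[
d^\theta_t(\cdot|s)=(1-\lambda_t(s))\,d_t(\cdot|s)+\lambda_t(s)\,f_t(\cdot|s).
\]
This equals $d_t$ whenever $f_t=d_t$. Moreover,
\[
y_t(s)d^\theta_t(a|s)=(1-\theta)y^\pi_t(s)d_t(a|s)+\theta y^\sigma_t(s)f_t(a|s).
\]
By induction in \eqref{eq:fwd}, $y_t$ is the vector $y_t^c$ of $\pi^\theta$. Summing over states and letting $t\to\infty$ gives the formula for $J_c^{\pi^\theta}$. Since $\Prb^{\pi^\theta}(X_t=s)\le e^\kappa y_t(s)$, we also obtain
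\begin{equation}\label{eq:lam}
\E^{\pi^\theta}\lambda_t(X_t)\le e^\kappa\theta\sum_sy^\sigma_t(s)\le e^{2\kappa}\theta .
\end{equation}

Let $\pi^{(t)}$ follow $\pi^\theta$ before epoch $t$, and $\pi$ from epoch $t$ onwards. Let $U_t(s,a)$ be the expectation of $e^{\gamma(Y(R)-Y_t(R))}$ when $(X_t,A_t)=(s,a)$ and $\pi$ is used afterwards. Then
\[
J^{\pi^{(t+1)}}_R-J^{\pi^{(t)}}_R
=\E^{\pi^\theta}\Big[e^{\gamma Y_t(R)}\lambda_t(X_t)\sum_a(f_t-d_t)(a|X_t)\,U_t(X_t,a)\Big].
\]
Here $e^{\gamma Y_t(R)}\le e^{\kappa(1-\beta^t)}$ and $e^{-\kappa\beta^t}\le U_t\le e^{\kappa\beta^t}$. By \eqref{eq:lam}, the difference has modulus at most
\[
e^\kappa(1-e^{-2\kappa\beta^t})\,e^{2\kappa}\theta\le2\kappa e^{3\kappa}\beta^t\theta .
\]
Since $\pi^{(0)}=\pi$ and $\pi^{(t)}\to\pi^\theta$, summation gives $|J_R^{\pi^\theta}-J_R^\pi|\le2\kappa e^{3\kappa}\theta/(1-\beta)$. The bound on $L_R$ follows from $J_R\ge e^{-\kappa}$. \eop

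\noindent\textit{Proof of Lemma \ref{lem:turn}.}
As in \cite{Jaq,BPS}, we use analyticity in the risk factor. For a deterministic stationary policy $f$ with $f(s)\in\B(s)$, define
\[
V_f(s,l)=\E^f\big[e^{l\gamma Y(c)}\,\big|\,X_0=s\big],\qquad
H_f(s,a,l)=e^{l\gamma c(s,a)}\sum_{s'}p(s'|s,a)V_f(s',\beta l).
\]
Note that $V_f(s,l)=H_f(s,f(s),l)$. These are finitely many entire functions of $l$. So there is $l_0>0$ such that the difference of any two of them either vanishes identically or has no zero in $(0,l_0]$.

Choose $f$ to minimize $\sum_sV_f(s,l_0)$. We claim that
\begin{equation}\label{eq:bell}
H_f(s,a,l)\ge V_f(s,l)\qquad(a\in\B(s),\ 0<l\le l_0).
\end{equation}
If this fails for some $(s,a)$ and one $l$, it fails for that pair on all of $(0,l_0]$. Let $g$ be $f$ with its action at $s$ changed to $a$. Then $H_f(\cdot,g(\cdot),l)\le V_f(\cdot,l)$ on $(0,l_0]$. Iterating this inequality, and using $V_f(\cdot,\beta^kl)\to1$, gives
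\[
V_g(\cdot,l)\le H_f(\cdot,g(\cdot),l)\le V_f(\cdot,l).
\]
The second inequality is strict at $s$. This contradicts the choice of $f$ and proves \eqref{eq:bell}.

Let $\B'(s)$ consist of the actions that give equality in \eqref{eq:bell}. This set contains $f(s)$ and does not depend on $l\in(0,l_0]$. Choose $T_1$ with $\beta^{T_1}\le l_0$. For any policy $\pi$, telescoping the sequence $\E^\pi[e^{\gamma Y_t(c)}V_f(X_t,\beta^t)]$ gives
\begin{align*}
J^\pi_c={}&\E^\pi\big[e^{\gamma Y_T(c)}V_f(X_T,\beta^T)\big]\\
&+\sum_{t\ge T}\E^\pi\Big[e^{\gamma Y_t(c)}\big(H_f(X_t,A_t,\beta^t)-V_f(X_t,\beta^t)\big)\Big].
\end{align*}
The first term depends only on $d_0,\dots,d_{T-1}$. If $T\ge T_1$ and $\pi$ uses $\B$ from $T$, the sum is nonnegative. It vanishes exactly when $\pi$ uses $\B'$ from $T$. \eop

\section{Counterexamples}\label{app:ex}

We take $\gamma=1$ throughout. For any other $\gamma$, divide the immediate costs of the RS criteria by $\gamma$.

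\subsection{A gap despite strict feasibility}\label{ex:gap}

The constraints below force a discounted sum of actions to hit a prescribed number, as in the target discounted-sum problem \cite{BHO}.

There are two states $x,s$ and two actions $0,1$. Every transition leads to $s$. Under a Markov policy the actions are therefore independent. The sums $\sum_{t\ge1}\beta^ta_t$ with $a_t\in\{0,1\}$ take uncountably many values: if $\beta^N<1/2$, distinct sequences supported on multiples of $N$ have distinct sums. Choose such a sum $y>0$ that is attained by no eventually constant sequence, and put $Z=(3/y)\sum_{t\ge1}\beta^tA_t$.

The problem is to minimize $\E e^{A_0}$ subject to $\E e^{2A_0+Z}\le e^3$ and one of the constraints
\[
\E[-4A_0-Z]\le-3,\qquad\qquad \E e^{-4A_0-Z}\le e^{-3}.
\]
The first choice has $(M,\hat M)=(1,1)$. The second has $(M,\hat M)=(0,2)$, and implies the first by Jensen's inequality. In both cases, the policy with $A_0=1$ and $Z=0$ is strictly feasible. A deterministic policy with $A_0=0$ and $Z=3$ is feasible too, so $J^*=1$.

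Consider any feasible policy, and let $q=\Prb(A_0=1)$. Independence and the constraints give
\[
0\le\log\E e^Z-\E Z\le4q-\log\big(1+(e^2-1)q\big).
\]
The right side is convex in $q$ and vanishes at $0$. At $q=1/6$ it is less than $2/3-\log2<0$. Hence $q=0$ or $q>1/6$.

If $q=0$, equality in Jensen's inequality and the constraints force $Z=3$ almost surely. By independence, each $A_t$ is then deterministic. By the choice of $y$, the policy is not US. Every feasible US policy therefore has $\E e^{A_0}>1+(e-1)/6>5/4$.

\subsection{The lower bound for $\rho<\beta$}\label{ex:fast}

There is one state, so $\tau_1=0$. The actions are $0,\dots,n-1$, where $n\ge3$ is chosen so that
\[
\zeta=1-\frac{\beta}{1-\beta^n}>0 .
\]
Let $R(a)=-a$. Put $v_a=\sum_t\beta^td_t(a)$ and $b_a=\beta^a/(1-\beta^n)$ for $0\le a<n$, and note that $\sum_a(v_a-b_a)=0$. The constraints are $v_a\le b_a$ for $1\le a<n$. Always playing $0$ is strictly feasible.

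Let $w_t=1-\max_ad_t(a)$. If $A'_t$ is an independent copy of $A_t$, then $\operatorname{Var}A_t\ge\frac12\Prb(A_t\ne A_t')\ge w_t/2$. For $l\in[0,1]$, tilting by $-lA_t$ has density at least $e^{-n}$. So the second derivative of $l\mapsto\log\E e^{-lA_t}$, which is the tilted variance, is at least $e^{-n}w_t/2$. Taylor's formula and independence give
\begin{equation}\label{eq:cyc}
L_R\ge-\sum_aa\,v_a+\Gamma,\qquad\Gamma=\frac{e^{-n}}4\sum_t\beta^{2t}w_t .
\end{equation}
The cyclic policy $A_t=t\bmod n$ has $v_a=b_a$ for all $a$. It is therefore optimal, and $W(0)=-\sum_aab_a$.

Let $\eta\in\Pi_T$ and $D=D(\eta)$. Then $\sum_{a\ge1}a(b_a-v_a)+\Gamma\le D$, and $b_a-v_a\ge-D$ for $a\ge1$. Consequently $\Gamma\le n^2D$, and $b_a-v_a\le n^2D$ for $a\ge1$. Summing the last inequalities bounds $v_0-b_0$, so that
\[
v_a-b_a\le n^3D\qquad(0\le a<n).
\]
Let $S$ be the first epoch with $d_S(S\bmod n)\le1/2$. Since $d_T=d_{T+1}$, we have $S\le T+1$. Put $\theta=\beta^{-2S}\sum_t\beta^{2t}w_t$.

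If $\theta\ge\zeta/2$, then $n^2D\ge\Gamma\ge e^{-n}\zeta\beta^{2S}/8$.

If $\theta<\zeta/2$, then $w_S<1/2$. So some action $a\not\equiv S\pmod n$ has $d_S(a)=1-w_S$. For $t<S$ we have $d_t(t\bmod n)=1-w_t$. Also, $\sum_{t\le S}\beta^tw_t\le\beta^S\theta$. Hence
\[
v_a\ge\sum_{t<S,\ t\equiv a}\beta^t+\beta^S(1-\theta),\qquad
b_a\le\sum_{t<S,\ t\equiv a}\beta^t+\frac{\beta^{S+1}}{1-\beta^n},
\]
and $n^3D\ge\beta^S(\zeta-\theta)\ge\beta^S\zeta/2$.

In both cases $D$ is at least a fixed positive multiple of $\beta^{2T}$. This is the required bound, since $r_T(\rho)\le\beta^{2T}/(1-\rho/\beta)$.

To compare with truncation, note that $h$ is convex in the decision rules and takes a negative value. Thus $0$ is not a local minimum value of $h$. The tightened truncation of \cite{KBKH} imposes $\sum_{t<T}\beta^td_t(a)\le b_a-K\beta^T$, where $K\ge2/(1-\beta)$. Whatever the tail, this forces $v_a\le b_a-\beta^T$ for $a\ge1$. By \eqref{eq:cyc}, $L_R-W(0)\ge\beta^T$.

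\subsection{The lower bound for $\rho>\beta$}\label{ex:slow}

The states are $x,x',s_0,s_1,o$. The actions $0,1$ do not affect the transitions. From $x$, the chain moves to each of $x'$ and $s_0$ with probability $\rho/2$. The moves $x'\to s_0$, $s_0\to s_1$ and $s_1\to s_0$ have probability $\rho$. All remaining probability goes to the absorbing state $o$. Every row gives mass at least $1-\rho$ to $o$, so $\tau_1\le\rho$.

Put
\[
\xi=1_{\{X_1=x'\}},\qquad Z=(1-\beta)\sum_t\beta^tA_t1_{\{X_t\in\{s_0,s_1\}\}}\in[0,1].
\]
Choose the costs so that $Y(R)=2\xi+Z$ and $Y(C_1)=-Z$. On the event $X_t=s_i$, we have $\xi=1$ exactly when $i\equiv t\pmod2$. So there is a Markov policy $\pi^*$ that plays $1-\xi$ in both $s_0$ and $s_1$. Set $b_1=v^{\pi^*}_{C_1}$. Always playing $1$ is then strictly feasible.

On $[0,1]$, the derivative of $z\mapsto e^{2\xi+z}-4z$ is greater than $1$ if $\xi=1$, and less than $-1$ if $\xi=0$. Comparing any policy $\eta$ with $\pi^*$ along the same state path gives
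\[
J^\eta_R-J^{\pi^*}_R+4(v^\eta_{C_1}-b_1)\ge(1-\beta)\sum_t\beta^t\,\Prb^\eta\big(X_t\in\{s_0,s_1\},\,A_t\ne1-\xi\big).
\]
In particular, $\pi^*$ is optimal.

Let $\eta\in\Pi_T$ with $T\ge2$. For $t\ge2$ we have $\Prb(X_t=s_0)=\rho^t/2$. In state $s_0$, the policy $\pi^*$ takes opposite actions at epochs $T$ and $T+1$, whereas $\eta$ uses the same distribution at both. The right side is therefore at least $(1-\beta)(\beta\rho)^{T+1}/2$. Since $J_R\le e^3$, the left side is at most $(e^3+4)D(\eta)$. The required bound follows from $r_T(\rho)\le(\beta\rho)^T/(1-\beta/\rho)$.

\subsection{The lower bound for $\rho=\beta$}\label{ex:res}

Let $\mathcal S=\mathcal A=\{0,1\}$, $x=0$ and $p(1|s,a)=\beta s+(1-\beta)/2$, so that $\tau_1=\beta$. Take $R(s,a)=s(1+a)$ and $C_1(s,a)=-sa$. With $q_t=d_t(1|1)$ and $m_t=\Prb(X_t=1)$, we have
\[
v_{C_1}=-\sum_t\beta^tm_tq_t,\qquad J_R=\E\prod_tg_t^{X_t},\qquad
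g_t=e^{\beta^t}\big(1+q_t(e^{\beta^t}-1)\big).
\]
Note that $\beta^t\le\log g_t\le2\beta^t$. All implied constants below depend only on $\beta$.

Let $\nu_t$ be the probability of $X_t=1$ after reweighting by $\prod_{k<t}g_k^{X_k}$. For $t\ge1$, both $\nu_t$ and $m_t$ lie in $[(1-\beta)/2,(1+\beta)/2]$. Also $\nu_1=m_1$, and
\[
\nu_{t+1}-m_{t+1}=\beta(\nu_t-m_t)+\beta\,\frac{\nu_t(1-\nu_t)(g_t-1)}{1+\nu_t(g_t-1)} .
\]
The fraction lies between two positive multiples of $\beta^t$. Thus $\nu_t-m_t\asymp t\beta^t$ for $t\ge2$.

By \eqref{eq:tilt}, reweighting by the remaining factors $\prod_{k\ge t}g_k^{X_k}$ changes $\nu_t$ by $O(\beta^t)$. Therefore
\[
\frac{\partial L_R}{\partial q_t}=\big(\nu_t+O(\beta^t)\big)\frac{e^{\beta^t}-1}{1+q_t(e^{\beta^t}-1)}=\beta^t\big(\nu_t+O(\beta^t)\big).
\]
It follows that there are constants $0<\alpha_1\le\alpha_2$ and $t_1$ such that, at every policy,
\[
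\frac{\partial L_R}{\partial q_t}=\beta^tm_t(1+\psi_t),\qquad \alpha_1t\beta^t\le\psi_t\le\alpha_2t\beta^t\qquad(t\ge t_1).
\]

Fix $N$ with $8\alpha_2\beta^N\le\alpha_1$. For $T\ge\max\{t_1,N\}$, put $\lambda=\alpha_1T\beta^T/2$. Then $\psi_T\ge2\lambda$ and $\psi_{T+N}\le\lambda/2$. The function $\Lambda=L_R+(1+\lambda)v_{C_1}$ has partial derivatives $\beta^tm_t(\psi_t-\lambda)$. At every policy it therefore satisfies
\[
\frac{\partial\Lambda}{\partial q_T}\ge\omega,\qquad\frac{\partial\Lambda}{\partial q_{T+N}}\le-\omega,\qquad\omega=\frac{(1-\beta)\beta^{T+N}\lambda}4 .
\]
Let $\pi^*$ minimize $\Lambda$ on $\PiMR$, and set $b_1=v^{\pi^*}_{C_1}$. Then $\pi^*$ solves $(P)$.

A policy $\eta\in\Pi_T$ has $q_T=q_{T+N}=q$ for some $q$. Changing these two values to $0$ and $1$ lowers $\Lambda$ by at least $\omega q+\omega(1-q)=\omega$. Hence
\[
(2+\lambda)D(\eta)\ge\Lambda(\eta)-\Lambda(\pi^*)\ge\omega .
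\]
Since $\lambda$ is bounded and $\omega\asymp T\beta^{2T}\asymp r_T(\beta)$, this proves the lower bound in \eqref{eq:sharp}.

\begin{thebibliography}{99}
\bibitem{Alt} E. Altman, \emph{Constrained Markov Decision Processes}, Chapman \& Hall/CRC, 1999.
\bibitem{BPS} N. B\"auerle, M. Pitera and \L. Stettner, Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control, arXiv:2601.06998, 2026.
\bibitem{BHO} U. Boker, T. A. Henzinger and J. Otop, The target discounted-sum problem, \emph{Proc. LICS}, 2015.
\bibitem{FS95} E. A. Feinberg and A. Shwartz, Constrained Markov decision models with weighted discounted rewards, \emph{Math. Oper. Res.} 20 (1995), 302--320.
\bibitem{FS96} E. A. Feinberg and A. Shwartz, Constrained discounted dynamic programming, \emph{Math. Oper. Res.} 21 (1996), 922--945.
\bibitem{GM} A. Ghosh and M. Moharrami, Online learning in risk sensitive constrained MDP, \emph{Proc. ICML}, PMLR 267 (2025), 19406--19425.
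\bibitem{Hau} J. L. Hau, M. Petrik, M. Ghavamzadeh and R. Russel, RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk, arXiv:2209.04067, 2022.
\bibitem{Jaq} S. C. Jaquette, A utility criterion for Markov decision processes, \emph{Management Sci.} 23 (1976), 43--49.
\bibitem{KKH} A. Kumar, V. Kavitha and N. Hemachandra, Finite horizon risk sensitive MDP and linear programming, \emph{Proc. 54th IEEE CDC}, 2015.
\bibitem{KBKH19} U. Kumar M, S. P. Bhat, V. Kavitha and N. Hemachandra, Ultimately stationary policies to approximate risk-sensitive discounted MDPs, \emph{Proc. 12th EAI VALUETOOLS}, 2019.
\bibitem{KBKH} U. Kumar M, S. P. Bhat, V. Kavitha and N. Hemachandra, Approximate solutions to constrained risk-sensitive Markov decision processes, \emph{European J. Oper. Res.} (2023). Theorem numbers refer to arXiv:2209.14963.
\bibitem{Rud} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.
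\bibitem{SK} V. Singh and V. Kavitha, Fixed-point equations solving risk-sensitive MDP with constraint, arXiv:2210.02686, 2022.
\bibitem{Zhang} J. Zhang, S. Sinha, M. Hemmati and A. J. Schaefer, Approximate solution of infinite-horizon risk-sensitive Markov decision processes, Optimization Online, 2026.
\end{thebibliography}

\end{document}
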